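# Multiscale Relaxed ADMM: Near-Optimal Complexity under a Scale-Free Sensitivity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive versions of the alternating direction method of multipliers (ADMM) change the penalty as they run, but their analysis usually treats each change as a loss to be bounded. We ask how much such changes can gain. The relevant quantity is a scale-free sensitivity χ, which measures how far the solution moves when the constraint is shifted, and how far the multiplier moves when the objective is tilted. On every solvable convex problem with finite χ, given an upper bound on the initial error, an anchored relaxed ADMM that exchanges iterates between several penalties reaches residual ε in $O(\chi\log^2(1/\epsilon))$ iterations, or $O(\chi\log(1/\epsilon))$ parallel steps. For a smooth, strongly convex splitting with known curvature bounds of ratio κ ≥ 2, the count is $O(\chi\log\kappa\log(1/\epsilon))$. For small ε and in high dimension, no deterministic method based on the two proximal maps improves either total count by more than a factor $O(\log 2\chi)$. Finally, suppose that all secants of one block pass the correlation test of spectral ADMM at a known level μ. Then a spectral rule needs only $O(\mu^{-1}\log(1/\epsilon))$ iterations, without strong convexity or a Lipschitz gradient, and this order is optimal.

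## 1. Introduction

ADMM solves problems of the form

$$\min_{u,v}\ h(u)+g(v)\quad\text{subject to}\quad Au+Bv=b, \tag{1}$$

where $h$ and $g$ are closed, proper and convex, and $b\in\mathbb R^p$. With penalty $\tau>0$ and relaxation $\gamma\in(0,2]$, one iteration from $(v,\lambda)$ is$$\begin{aligned}
u^+&\in\arg\min_{u'}\ h(u')+\tfrac\tau2\|b-Au'-Bv+\lambda/\tau\|^2,\\
\tilde u&=\gamma Au^++(1-\gamma)(b-Bv),\\
v^+&\in\arg\min_{v'}\ g(v')+\tfrac\tau2\|b-\tilde u-Bv'+\lambda/\tau\|^2,\\
\lambda^+&=\lambda+\tau(b-\tilde u-Bv^+).
\end{aligned}\tag{2}$$

The adaptive relaxed ADMM (ARADMM) of Xu, Figueiredo, Yuan, Studer and Goldstein [1] selects τ and γ from secant estimates of curvature. It accepts an estimate when the primal and dual increments are sufficiently correlated. In experiments it matches or beats the best constant penalty.

The theory in [1] does not account for this gain. It proves convergence when the adaptation is summable, and gives no rate. Its hypotheses also keep τ away from zero, which can force sublinear convergence on problems where every correlation equals one (Section 6). Two questions remain. Which property of a problem determines its difficulty once the penalty is free to move? And what does the correlation test guarantee?

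### 1.1 Overview & contributions

Section 3 defines the sensitivity χ. Unlike a condition number, χ does not grow when independent problems of very different curvature are solved together. Section 4 gives two algorithms. The main one keeps a geometric ladder of penalties, passes primal variables up the ladder, and passes multipliers down. It does not need to know χ.

Section 5 proves the following bounds. Here ε is the residual relative to a known upper bound on the initial distance to a solution.

| Hypothesis | Iterations | Lower bound |
|---|---|---|
| Sensitivity χ | $O(\chi\log^2\frac1\epsilon)$, or $O(\chi\log\frac1\epsilon)$ in parallel | $\Omega\big(\frac{\chi}{\log\chi}\log^2\frac1\epsilon\big)$ |
| Sensitivity χ and known curvature bounds of ratio $\kappa\ge2$ | $O(\chi\log\kappa\log\frac1\epsilon)$ | $\Omega\big(\frac{\chi}{\log\chi}\log\kappa\log\frac1\epsilon\big)$ |
| All secants of one block have correlation at least a known μ | $O(\frac1\mu\log\frac1\epsilon)$ | $\Omega(\frac1\mu\log\frac1\epsilon)$ |

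The lower bounds count all proximal calls made by an arbitrary deterministic algorithm, with arbitrary penalties. They hold in high dimension for $\chi\ge2$, $\kappa\ge32\chi^2$, $\mu\le1/12$ and small ε.

Section 6 bounds χ for noncommuting quadratics, heterogeneous consensus problems, and separable problems with linear constraints.

Our algorithms add anchoring and restarts to (2). We make no convergence claim for the unmodified ARADMM rule.

## 2. Related work

Residual balancing [3] and spectral selection [1,2] are the standard adaptive rules. Convergence under summable changes is treated in [3,4,5]. Recent methods adapt linearization stepsizes [6] or precondition the fixed-point iteration [7].

With a constant penalty and one smooth, strongly convex block, the tight rate is $O(\sqrt\kappa\log(1/\epsilon))$ [8]. Proximal oracle lower bounds have the same order [9], so any improvement must use a second parameter. Restarted methods converge linearly under an error bound, at a cost proportional to its constant [10]. In Theorem 2, the error bound constants enter only through a logarithm.

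Cycling through geometric penalties goes back to Peaceman and Rachford [11]. It gives $O(\log\kappa\log(1/\epsilon))$ iterations for commuting matrices [12], and extensions are known for particular elliptic problems [13]. Theorem 2 replaces both linearity and commutativity by a bound on χ.

Proximity between solutions of perturbed problems underlies scaling algorithms for separable optimization [14]. It also underlies the first-order linear programming method of [15], whose cost is polynomial in a circuit imbalance measure. Our assumption is a coordinate-free proximity property. Communicating copies of a first-order method appear in [16], where whole iterates are passed between accuracy levels.

The inner solver is Halpern's iteration [17,18] applied to Peaceman–Rachford splitting [19]. Uniformly correlated operators are called δ-monotone in [20], and a related angle governs the subgradient method [21]. Secants over restart periods are used heuristically in PDLP [22]. Our lower bound combines the logarithmic averaging of rational approximation theory [23] with a resisting oracle [24].

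## 3. Convergence theory

Throughout, (1) has a primal–dual solution, and the minima in (2) are attained for all inputs. The two parts of the dual objective are

$$\hat h(\zeta)=h^*(A^T\zeta)-\langle\zeta,b\rangle,\qquad \hat g(\zeta)=g^*(B^T\zeta).$$

A *state* is a tuple $z=(x,\lambda,y,\hat\lambda)$ with $x\in\partial\hat g(\lambda)$ and $y\in\partial\hat h(\hat\lambda)$. Iteration (2) produces the state

$$\big(Bv^+,\ \lambda^+,\ Au^+-b,\ \lambda+\tau(b-Au^+-Bv)\big).$$

The *residuals* of a state, and their size at penalty τ, are

$$r=-x-y,\qquad d=\hat\lambda-\lambda,\qquad \rho_\tau(z)=\max\{\sqrt\tau\,\|r\|,\ \|d\|/\sqrt\tau\}.$$

For $\gamma=1$, the usual primal and dual residuals are $r$ and $A^Td$. A state with $r=d=0$ is a *solution*. We write $X^*$ and $\Lambda^*$ for the sets of $x$- and λ-components of solutions.

A state with residuals $(r,d)$ solves a perturbed problem exactly: replace $b$ by $b-r$, and $h(u)$ by $h(u)-\langle d,Au\rangle$. Our main assumption concerns these perturbations.

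**Assumption 1 (sensitivity $\chi\ge1$).** For any states $z,z'$ with residuals $(r,d)$ and $(r',d')$, there is a state $\bar z$ with residuals $(r',d)$ such that

$$\|\bar x-x\|\le\chi\|r-r'\|,\qquad \|\bar\lambda-\lambda'\|\le\chi\|d-d'\|.$$

Each inequality compares quantities with the same units. Nothing is assumed about how $x$ depends on $d$, or how λ depends on $r$. Those dependences are what strong convexity and smoothness control.

Two further assumptions give faster rates.

**Assumption 2 (curvature bounds).** There are $\sigma,L>0$ such that $\operatorname{dist}(x,X^*)\le\|d\|/\sigma$ for every state with $r=0$, and $\operatorname{dist}(\lambda,\Lambda^*)\le L\|r\|$ for every state with $d=0$. We set $\kappa=L/\sigma$.

For the constraint $u=v$, this holds if either function is σ-strongly convex and either function has an $L$-Lipschitz gradient. The primal and dual objectives are then strongly convex with moduli σ and $1/L$.

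An operator is *μ-correlated*, for $0<\mu\le1$, if any two points of its graph satisfy

$$\langle\Delta x,\Delta\lambda\rangle\ge\mu\|\Delta x\|\,\|\Delta\lambda\|.$$

Here and below, Δ denotes a difference. This is the test of [1,2], imposed on every secant. An operator is μ-correlated exactly when its inverse is.

**Assumption 3 (correlation).** The operator $\partial\hat g$ is μ-correlated.

If $\partial\hat h$ is correlated instead, the two blocks can be swapped.

## 4. Multiscale relaxed ADMM

### 4.1 Dual interpretation and anchored runs

For fixed τ, the reflected resolvents

$$\mathcal R_h(\hat\lambda+\tau y)=\hat\lambda-\tau y,\qquad \mathcal R_g(\lambda+\tau x)=\lambda-\tau x,$$

where $y\in\partial\hat h(\hat\lambda)$ and $x\in\partial\hat g(\lambda)$, are nonexpansive maps of $\mathbb R^p$.

Take $\gamma=2$ in (2), and let $w=\lambda-\tau Bv$ be formed from the input. The output state is determined by $\hat\lambda+\tau y=w$ and $\lambda+\tau x=\hat\lambda-\tau y$. With $S=\mathcal R_g\mathcal R_h$, it therefore satisfies

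$$Sw=\lambda-\tau x,\qquad d=-\tau r,\qquad \|w-Sw\|=2\sqrt\tau\,\rho_\tau(z). \tag{3}$$

A *run* at penalty τ from an arbitrary pair $(x^s,\lambda^s)$ is the iteration

$$w_0=\lambda^s-\tau x^s,\qquad w_{k+1}=\frac{w_0+(k+1)Sw_k}{k+2}. \tag{4}$$

Let $z_k=(x_k,\lambda_k,y_k,\hat\lambda_k)$ be the state obtained when evaluating $Sw_k$. Reaching $z_k$ costs $k+1$ ADMM iterations.

### 4.2 Exchange rule

A small penalty favors a small $d$, and a large penalty favors a small $r$. By Assumption 1, some state has both of these small residuals. Its primal part is near that of the first run, and its multiplier is near that of the second. This tells us where to start a run at an intermediate penalty.

**Algorithm 1 (multiscale relaxed ADMM).**

*Input:* a pair $(x^0,\lambda^0)$, a penalty $\tau_0$, a tolerance $\epsilon_0>0$, and $N\in\{1,2,\dots,\infty\}$. Put $\tau_\ell=64^\ell\tau_0$ and $\epsilon_t=2^{-t}\epsilon_0$.

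For each stage $t=0,1,\dots$, and each integer $\ell\equiv t\pmod 2$ with $|\ell|\le\min(t,N)$:

1. Take $x^s$ from $z^{t-1,\ell-1}$ and $\lambda^s$ from $z^{t-1,\ell+1}$.
2. If one of these states does not exist, take the missing component from $(x^0,\lambda^0)$ when $t\le N$, and from the other state when $t>N$.
3. Run (4) at $\tau_\ell$ until $\rho_{\tau_\ell}(z_k)\le\epsilon_t$. Store $z^{t,\ell}=z_k$.

The output of an even stage is $z^{t,0}$. The runs within a stage are independent of one another.

### 4.3 Spectral rule

Under Assumption 3, one penalty at a time is enough. We keep it while the residual falls quickly. When progress stalls, we move it in the direction of the secant estimate $\|\Delta\lambda\|/\|\Delta x\|$.

**Algorithm 2 (spectral variant).**

*Input:* $(x^0,\lambda^0)$, $\tau_0$, μ, and $0<\epsilon<\epsilon_0$. Put $T=\lceil36/\mu\rceil$, $J=\lceil\log_2(\epsilon_0/\epsilon)\rceil$ and $\tau=\tau_0$. Let $z$ be the first state of a run from $(x^0,\lambda^0)$.

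1. If $\rho_{\tau_0}(z)\le\epsilon$, return $z$.
2. Run at τ from the components $(x,\lambda)$ of $z$, up to index $6T$. If some $z_k$ has $\rho_\tau(z_k)\le\rho_\tau(z)/2$, set $z=z_k$ and go to step 1.
3. Otherwise record a *stall* and keep $z$. Divide τ by 64 if $\|\lambda_T-\lambda\|<\tau\|x_T-x\|$, and multiply it by 64 if not. If there have been fewer than $J$ stalls, go to step 1.
4. Start Algorithm 1 from $(x,\lambda)$, with central penalty τ, initial tolerance ε and $N=\infty$. Compute only the edge $\ell=t$ or $\ell=-t$ that leads toward the original $\tau_0$. Return the state stored when that penalty is reached.

Step 4 is well defined because an edge run depends only on the preceding edge run and the starting pair.

## 5. Proofs of convergence theorems

Fix a solution $z^*$, and put

$$R=\sqrt{\tau_0}\,\|x^0-x^*\|+\|\lambda^0-\lambda^*\|/\sqrt{\tau_0}.$$

The first lemma adapts the usual Halpern estimate [18]. It compares a run with an arbitrary state, which may be much closer than any solution.

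**Lemma 1.** Let $\bar z$ be a state with residuals $(\bar r,\bar d)$. For a run at τ, put

$$\bar w=\bar\lambda-\tau\bar x,\qquad \beta=\sqrt\tau\|\bar r\|+\|\bar d\|/\sqrt\tau,\qquad E=\|w_0-\bar w\|/\sqrt\tau.$$

(a) For $k\ge1$, $\ \rho_\tau(z_k)\le\beta+E/k$.

(b) If $\bar z$ is a solution, then $\rho_\tau(z_0)\le E$, and $\|Sw_k-\bar w\|\le\|w_0-\bar w\|$ for all $k$.

(c) If the run starts at $(\bar x,\bar\lambda)$, the movements $\delta_x=\sqrt\tau\|x_k-\bar x\|$ and $\delta_\lambda=\|\lambda_k-\bar\lambda\|/\sqrt\tau$ satisfy

$$\delta_x+\delta_\lambda\ge k\rho_\tau(z_k),\qquad \max(\delta_x,\delta_\lambda)\le(k+2)\beta.$$

*Proof.* Let $\bar q=\bar\lambda+\tau\bar x$. Since $\bar z$ is a state, $\mathcal R_g\bar q=\bar w$ and $\mathcal R_h(\bar w+\bar d-\tau\bar r)=\bar q+\bar d+\tau\bar r$. Hence $\bar e=\bar w-S\bar w$ satisfies

$$\|\bar e\|\le\|\mathcal R_h\bar w-\bar q\|\le2\sqrt\tau\beta. \tag{5}$$

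Induction in (4) gives

$$\|w_k-\bar w\|\le\|w_0-\bar w\|+\tfrac k2\|\bar e\|. \tag{6}$$

Let $e_k=w_k-Sw_k$ and $p_k=w_k-w_0$. By (4),

$$p_{k+1}-p_k=-e_k-\frac{p_{k+1}}{k+1}=-\frac{p_k+(k+1)e_k}{k+2}.$$

Nonexpansiveness of $S$ gives $\frac12\|e_{k+1}-e_k\|^2\le\langle e_{k+1}-e_k,p_{k+1}-p_k\rangle$. Use the first expression for $p_{k+1}-p_k$ against $e_{k+1}$, and the second against $e_k$. With $V_k=\frac k2\|e_k\|^2+\langle e_k,p_k\rangle$, the result is $V_{k+1}/(k+1)\le V_k/(k+2)$. Since $V_0=0$,

$$\tfrac k2\|e_k\|^2\le\langle e_k,w_0-w_k\rangle. \tag{7}$$

Also $\langle e_k-\bar e,w_k-\bar w\rangle\ge0$, because $I-S$ is monotone. Together with (6) and (7), this yields

$$\tfrac k2\big(\|e_k\|^2-\|\bar e\|^2\big)\le\|w_0-\bar w\|\big(\|e_k\|+\|\bar e\|\big).$$

Thus $\|e_k\|\le\|\bar e\|+2\|w_0-\bar w\|/k$, which gives (a) by (3) and (5). Part (b) follows from (6) with $\bar e=0$, and from $\|e_0\|\le2\|w_0-\bar w\|$.

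For (c), inequality (7) implies $\langle e_k,w_0-Sw_k\rangle\ge\frac k2\|e_k\|^2$. So $\|Sw_k-w_0\|\ge\frac k2\|e_k\|$, which gives the lower bound. By monotonicity of $\partial\hat g$, each movement is at most

$$\|(\lambda_k+\tau x_k)-\bar q\|/\sqrt\tau=\|\mathcal R_hw_k-\bar q\|/\sqrt\tau.$$

By (5) and (6), this is at most $(k+2)\beta$. ∎

**Lemma 2 (exchange).** Suppose Assumption 1 holds. Let $z_-,z_+$ be states, and put $\eta=\rho_{\tau/64}(z_-)+\rho_{64\tau}(z_+)$. For $k\ge1$, a run at τ from $(x^s,\lambda^s)$ satisfies

$$\rho_\tau(z_k)\le\frac\eta8+\frac1k\Big(\frac{65}8\chi\eta+\Gamma\Big),\qquad \Gamma=\sqrt\tau\|x^s-x_-\|+\frac{\|\lambda^s-\lambda_+\|}{\sqrt\tau}.$$

*Proof.* Write $\eta_-$ and $\eta_+$ for the two terms of η. Then

$$\sqrt\tau\|r_-\|\le8\eta_-,\quad \frac{\|d_-\|}{\sqrt\tau}\le\frac{\eta_-}8,\quad \sqrt\tau\|r_+\|\le\frac{\eta_+}8,\quad \frac{\|d_+\|}{\sqrt\tau}\le8\eta_+. \tag{8}$$

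Assumption 1 provides a state $\bar z$ with residuals $(r_+,d_-)$ and

$$\sqrt\tau\|\bar x-x_-\|\le\chi(8\eta_-+\eta_+/8),\qquad \|\bar\lambda-\lambda_+\|/\sqrt\tau\le\chi(\eta_-/8+8\eta_+).$$

Apply Lemma 1(a), with $\beta\le\eta/8$ and $E\le\frac{65}8\chi\eta+\Gamma$. ∎

### 5.1 Convergence with a ladder of penalties

**Theorem 1.** Every run of Algorithm 1 terminates, and $\rho_{\tau_0}(z^{t,0})\le2^{-t}\epsilon_0$ for even $t$. If Assumption 1 holds and $N=\infty$, then stages $0,\dots,t$ use at most

$$34\chi(t+1)(t+2)+3R/\epsilon_0$$

ADMM iterations. If the runs of each stage execute in parallel, these stages take at most $67\chi(t+1)+3R/\epsilon_0$ steps.

*Proof.* Termination follows from Lemma 1(a) with $\bar z=z^*$. The residual bound is the stopping test.

Consider run $(t,\ell)$. Apply Lemma 2 with $z_\pm=z^{t-1,\ell\pm1}$, replacing any missing state by $z^*$. Then $\eta\le4\epsilon_t$, so

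$$\rho_{\tau_\ell}(z_k)\le\frac{\epsilon_t}2+\frac1k\Big(\frac{65}2\chi\epsilon_t+\Gamma\Big). \tag{9}$$

The run stops by index $\lceil65\chi+2\Gamma/\epsilon_t\rceil$. It therefore costs at most $67\chi+2\Gamma/\epsilon_t$ iterations.

Only missing states contribute to Γ. At $\ell=-t$ the contribution is $8^{-t}\sqrt{\tau_0}\|x^0-x^*\|$, and at $\ell=t$ it is $8^{-t}\|\lambda^0-\lambda^*\|/\sqrt{\tau_0}$. The terms $2\Gamma/\epsilon_t$, summed over all runs, are thus at most $2\sum_{t\ge0}4^{-t}R/\epsilon_0\le3R/\epsilon_0$. Stage $t$ has $t+1$ runs, and both counts follow. ∎

Any $\epsilon_0\ge R$ makes the last term at most 3. Overestimating $R$ adds only logarithmically many stages.

**Theorem 2.** Suppose Assumptions 1 and 2 hold. Let $N$ be finite, with $\tau_{-N}\le\chi\sigma$ and $\tau_N\ge L/\chi$. Then stages $0,\dots,t$ of Algorithm 1 use at most

$$67\chi(N+1)(t+1)+3R/\epsilon_0$$

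ADMM iterations.

*Proof.* Stages $t\le N$ are covered by the previous proof, as are runs with two predecessors. Applying Assumption 1 to $(z,z^*)$ and to $(z^*,z)$, and then Assumption 2, shows that every state satisfies

$$\operatorname{dist}(x,X^*)\le\chi\|r\|+\|d\|/\sigma,\qquad \operatorname{dist}(\lambda,\Lambda^*)\le\chi\|d\|+L\|r\|. \tag{10}$$

Let $t>N$ and $\ell=-N$. The run starts from the components of $z_+=z^{t-1,-N+1}$. In Lemma 2, let $z_-$ be a solution whose $x$-component is nearest to $x_+$. Then $\eta=\eta_+\le2\epsilon_t$. By (8) and (10),

$$\Gamma\le\eta_+(\chi/8+8\tau_{-N}/\sigma)\le\tfrac{65}8\chi\eta_+.$$

So $\frac{65}8\chi\eta+\Gamma\le\frac{65}2\chi\epsilon_t$, and (9) holds without its Γ term. The run costs at most $67\chi$ iterations. The case $\ell=N$ follows in the same way from the second inequality in (10). ∎

A ladder covering $[\sigma,L]$ always qualifies, so χ need not be known. With $\tau_0=\sqrt{\sigma L}$, $\epsilon_0\ge R$ and the smallest admissible $N$, a residual $\epsilon\le\epsilon_0/2$ costs

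$$O\big(\chi\,\log(2+\sqrt\kappa/\chi)\,\log(\epsilon_0/\epsilon)\big)$$

iterations. This is the classical rate when χ is of order $\sqrt\kappa$. It is logarithmic in κ when χ is bounded.

### 5.2 Convergence under the correlation criterion

The next lemma lets us verify Assumption 1 without handling existence and uniqueness separately. For a maximal monotone operator $M$ and $0<\delta<1$, let $M_\delta$ have the graph

$$\{(\lambda+\delta x,\ x+\delta\lambda):x\in M\lambda\}.$$

**Lemma 3.** The map $M_\delta$ is a Lipschitz, strongly monotone bijection of $\mathbb R^p$, and is μ-correlated if $M$ is. Replace one of $\partial\hat h,\partial\hat g$ by this regularization in the definition of a state. Suppose that, for every δ, any two regularized states satisfy

$$\Delta d=0\ \Rightarrow\ \|\Delta x\|\le\chi\|\Delta r\|,\qquad \Delta r=0\ \Rightarrow\ \|\Delta\lambda\|\le\chi\|\Delta d\|. \tag{11}$$

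Then the original problem satisfies Assumption 1.

*Proof.* By Minty's theorem, $M_\delta$ has full domain and range. The inequality

$$\langle\Delta\lambda+\delta\Delta x,\ \Delta x+\delta\Delta\lambda\rangle\ge\delta(\|\Delta x\|^2+\|\Delta\lambda\|^2)$$

makes both $M_\delta$ and its inverse strongly monotone, and hence Lipschitz. The two new differences lie in the convex cone spanned by the old ones, so their angle is no larger.

The sum of a translate of $M_\delta$ and a maximal monotone operator is maximal and strongly monotone, hence onto. Thus regularized states exist for all residuals $(r,d)$.

Given original states $z,z'$, apply the graph transformation to obtain regularized states $z_\delta\to z$ and $z'_\delta\to z'$ as $\delta\to0$. Choose a regularized state $\bar z_\delta$ with residuals $(r'_\delta,d_\delta)$. By (11), it satisfies the two inequalities of Assumption 1. These bound $\bar x_\delta$ and $\bar\lambda_\delta$, and the residuals then bound the other two components. Maximal monotone graphs are closed, so any limit point is the required state. ∎

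For a state $z$ and a penalty τ, write

$$X=\sqrt\tau\|x-x^*\|,\qquad Y=\|\lambda-\lambda^*\|/\sqrt\tau.$$

**Lemma 4.** Assumption 3 implies Assumption 1 with $\chi=1/\mu$. It also implies that every state satisfies

$$\min(X,Y)\le3\rho_\tau(z)/\mu. \tag{12}$$

*Proof.* For any two states, monotonicity of $\partial\hat h$ reads

$$\langle\Delta x+\Delta r,\ \Delta\lambda+\Delta d\rangle\le0. \tag{13}$$

Regularize $\partial\hat g$, so that $\Delta x$ and $\Delta\lambda$ vanish together. If $\Delta d=0$, then (13) gives $\mu\|\Delta x\|\|\Delta\lambda\|\le\|\Delta r\|\|\Delta\lambda\|$. The case $\Delta r=0$ is symmetric. This proves (11) with $\chi=1/\mu$.

Now apply (13) to the original states $z$ and $z^*$. With $\rho=\rho_\tau(z)$, it gives $\mu XY\le\rho(X+Y)+\rho^2$. This is impossible if both $X$ and $Y$ exceed $3\rho/\mu$. ∎

So a small residual certifies that either the primal variable or the multiplier is accurate, without saying which. The next proof shows that, at a stall, the secant identifies the accurate one.

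**Theorem 3.** Suppose Assumption 3 holds and $\epsilon_0\ge R$. Algorithm 2 returns a state with $\rho_{\tau_0}\le\epsilon$ within

$$2000\,\mu^{-1}\lceil\log_2(\epsilon_0/\epsilon)\rceil$$

ADMM iterations.

*Proof.* For the current state and penalty, let $E=\|(\lambda-\lambda^*)-\tau(x-x^*)\|/\sqrt\tau$. Then $|X-Y|\le E\le X+Y$. By Lemma 1(b), initially $E\le R$ and $\rho_{\tau_0}(z)\le R$, and a successful run does not increase $E$.

Consider a stall, and put $\rho=\rho_\tau(z)$ and $a=\rho/\mu$. Lemma 1(a) with $\bar z=z^*$ gives $\rho/2<E/(6T)$. Hence

$$E>3T\rho\ge108a.$$

Lemma 1(a,c) with $\bar z=z$ and $k=T$ gives

$$\rho_\tau(z_T)\le2\rho,\qquad \delta_x+\delta_\lambda>18a,\qquad \max(\delta_x,\delta_\lambda)\le(2T+4)\rho.$$

By (12), either $Y\le3a$ or $X\le3a$. Suppose $Y\le3a$, and let $X_T,Y_T$ be the errors of $z_T$. Then

$$X_T\ge E-3a-(2T+4)\rho>(T-4)\rho-3a\ge29a.$$

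Applying (12) to $z_T$ forces $Y_T\le6a$. Thus $\delta_\lambda\le9a<\delta_x$, and the algorithm divides τ by 64. At the new penalty, the sum of the two errors of $z$ is

$$X/8+8Y\le(E+3a)/8+24a\le E/2.$$

If $X\le3a$, the symmetric argument shows that τ is multiplied by 64 and that $8X+Y/8\le E/2$. Every stall therefore at least halves $E$. After $J$ stalls, $X+Y\le2^{-J}R\le\epsilon$.

A change of penalty multiplies $\rho_\tau(z)$ by at most 8. After $s$ successes and at most $J$ stalls, we therefore have $\rho_{\tau_0}(z)\le8^J\rho_\tau(z)\le64^J2^{-s}R$. So there are at most $7J$ successes, and at most $8J$ runs in step 2. Each costs at most $6T+1\le223/\mu$ iterations.

Step 4 has at most $J+1$ runs and starts with $X+Y\le\epsilon$. By Lemma 4 and the proof of Theorem 1, it costs at most $67(J+1)/\mu+3$ iterations. Its output has $\rho_{\tau_0}\le\epsilon$. Adding these counts and the initial iteration proves the bound. ∎

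### 5.3 Limits of adaptivity

We now take the constraint $u=v$, that is, $A=I$, $B=-I$ and $b=0$. Suppose $h$ and $g$ are quadratic, with Hessians $H,G\succeq0$ and $H+G\succ0$. There is exactly one state for each $(r,d)$, and

$$(H+G)\Delta v=H\Delta r+\Delta d,\qquad \Delta\lambda=-G\Delta v. \tag{14}$$

Assumption 1 therefore holds with

$$\chi=\max\{1,\ \|H(H+G)^{-1}\|,\ \|G(H+G)^{-1}\|\}. \tag{15}$$

A *proximal call* returns $\operatorname{prox}_{h/\tau}(q)$ or $\operatorname{prox}_{g/\tau}(q)$. The function, the point $q$ and the penalty $\tau>0$ may depend arbitrarily on earlier answers. One ADMM iteration makes two calls.

**Theorem 4.** Let $\chi\ge2$, $\kappa\ge32\chi^2$ and $k\ge1$. There is a dimension in which the following holds. For every deterministic algorithm that accesses $h,g$ through $k$ proximal calls, there is a quadratic problem with sensitivity χ, both Hessian spectra in $[1,\kappa]$, and $\|v^*\|=1$, on which the output $v$ satisfies

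$$\|v-v^*\|\ge\frac16\exp\Big(-\frac{240\,k\log\chi}{\chi\log\kappa}\Big).$$

*Proof.* We use a family of $2\times2$ problems at many scales. Each call can substantially help only the scales near its penalty.

*Step 1: the blocks.* Put

$$c=\sqrt{1-\chi^{-2}},\qquad W=\big(\kappa/(4\chi^2)\big)^{1/3}\ge2,\qquad s_0=2W\chi^2.$$

For $(s,\xi)$ in the rectangle $[s_0,s_0W]\times[1,W]$, define

$$H,\ G=s\begin{pmatrix}\xi+c&\pm\sqrt{\xi^2-1}\\ \pm\sqrt{\xi^2-1}&\xi-c\end{pmatrix},$$

with the plus sign for $H$. Both matrices have trace $2s\xi$ and determinant $s^2/\chi^2$. Their eigenvalues lie in $[s/(2\xi\chi^2),\,2s\xi]\subset[1,\kappa]$.

Their sum is $2s\operatorname{diag}(\xi+c,\xi-c)$. The identity

$$(\xi-c)^2-(1-c^2)(\xi^2-1)=(c\xi-1)^2$$

gives $\sqrt{\xi^2-1}\le\chi(\xi-c)$. Both norms in (15) are therefore at most $(1+\chi)/2\le\chi$.

For a probability measure π on the rectangle, let these blocks act pointwise on $L^2(\pi;\mathbb R^2)$. Set

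$$h(v)=\tfrac12\langle v,Hv\rangle-\langle f,v\rangle,\qquad g(v)=\tfrac12\langle v,Gv\rangle,\qquad f=(0,\,2s(\xi-c)).$$

The solution is the constant function $v^*=(0,1)$.

*Step 2: the reachable vectors.* Let $\mathcal K_0=\operatorname{span}\{f\}$. Given arbitrary penalties $\tau^{(1)},\dots,\tau^{(k)}$, define

$$\mathcal K_j=\mathcal K_{j-1}+(\tau^{(j)}I+H)^{-1}\mathcal K_{j-1}+(\tau^{(j)}I+G)^{-1}\mathcal K_{j-1}.$$

Both matrices being inverted have determinant

$$Q_j=(\tau^{(j)})^2+2\tau^{(j)}s\xi+s^2/\chi^2.$$

By the adjugate formula and induction, every element of $\mathcal K_j$ has the form

$$\frac{\xi-c}{Q_1\cdots Q_j}\Big(\sqrt{\xi^2-1}\,P_1,\ P_2\Big).$$

Here $P_1,P_2$ are polynomials of degree at most $2j+1$ in $s$, and of degrees at most $j-1$ and $j$, respectively, in ξ.

For $v\in\mathcal K_k$, the second component of $v^*-v$ is consequently

$$\phi(s,\xi)=\frac{P(s,\xi)}{Q_1\cdots Q_k},\qquad \deg_\xi P\le k+1,\quad \deg_sP\le2k+1,\quad \phi(s,c)=1. \tag{16}$$

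For fixed $s$, its poles in ξ, counted with multiplicity, are among ∞ and the points $-a_j$, where

$$a_j=\chi^{-1}\cosh\log\big(s/(\chi\tau^{(j)})\big).$$

*Step 3: averaging over scales.* The function $\omega(\xi)=\sqrt{(1-\xi)/(W-\xi)}$ maps the complement of $[1,W]$ in the Riemann sphere conformally onto the right half-plane. Let ν be the harmonic measure on $[1,W]$ seen from $c$. For $a\in[0,\infty]$, the Green function between $c$ and $-a$ is

$$\mathcal G(a)=\log\frac{1+\theta}{1-\theta},\qquad \theta^2=\frac{\omega(c)^2}{\omega(-a)^2}=\frac{1-c}{W-c}\cdot\frac{W+a}{1+a}.$$

The Poisson–Jensen formula, with the nonpositive contributions of the zeros dropped, gives

$$0=\log|\phi(s,c)|\le\int\log|\phi(s,\xi)|\,d\nu(\xi)+\mathcal G(\infty)+\sum_{j=1}^k\mathcal G(a_j). \tag{17}$$

We have $1-c\le\chi^{-2}$ and $W-c\ge W/2\ge1$. Hence $\mathcal G(\infty)\le\log3$, and $\theta\le\sqrt2/\chi\le1/\sqrt2$ for all $a$. In this range $\mathcal G\le3\theta$, so

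$$\mathcal G(a)\le\frac5\chi\min\big\{1,\ (1+a)^{-1/2}+W^{-1/2}\big\}.$$

Choose π so that $\log s$ is uniform and ξ independently has law ν. Since

$$\int_{\mathbb R}(1+\chi^{-1}\cosh t)^{-1/2}dt\le2\log(2\chi)+4\qquad\text{and}\qquad W^{-1/2}\le\frac1{\log W},$$

every choice of $\tau^{(j)}$ satisfies

$$\int\mathcal G(a_j)\,d\pi\le\frac5\chi\min\Big\{1,\frac{2\log(2\chi)+5}{\log W}\Big\}\le\frac{240\log\chi}{\chi\log\kappa}.$$

The last step uses $\log\kappa=3\log W+2\log(2\chi)$ and $2\log(2\chi)+5\le12\log\chi$. Averaging (17) over $s$ and applying Jensen's inequality gives

$$\|\phi\|_{L^2(\pi)}\ge\frac13\exp\Big(-\frac{240\,k\log\chi}{\chi\log\kappa}\Big). \tag{18}$$

*Step 4: finite dimension.* The derivatives of $\log Q_j$ with respect to $\log s$ and $\log\xi$ lie in $[0,2]$, whatever the penalty. After normalization at one corner of the rectangle, the denominators in (16) are thus uniformly Lipschitz and uniformly bounded above and away from zero. The numerators lie in a fixed finite-dimensional space, and π has full support.

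It follows that the functions $\phi/\|\phi\|_{L^2(\pi)}$ are uniformly Lipschitz. A sufficiently fine partition of the rectangle then gives one finitely supported probability measure $\pi'$ with $\|\phi\|_{L^2(\pi')}\ge\frac12\|\phi\|_{L^2(\pi)}$ for all of them. From now on we use $\pi'$.

*Step 5: arbitrary algorithms.* Let $\mathcal M=L^2(\pi';\mathbb R^2)\oplus\mathbb R^{k+1}$. Extend $H$ and $G$ by the identity, and $f$ by zero. We construct an isometry $U$ from $\mathbb R^{\dim\mathcal M}$ onto $\mathcal M$ while answering the calls. After $j$ calls, $U$ is defined on the span of the queries and answers, and maps that span into $\mathcal K_j\oplus\mathbb R^j$.

If the next query $q$ has a component orthogonal to this span, send its direction to the $(j+1)$st added coordinate. The proximal point of $Uq$ then lies in $\mathcal K_{j+1}\oplus\mathbb R^{j+1}$. Extend $U$ isometrically, if needed, so that its image contains this point, and return the preimage.

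Treat the output as one more query, without answering it, and complete $U$ arbitrarily. All answers are correct for $h\circ U$ and $g\circ U$. The first component of the transformed output lies in $\mathcal K_k$, so (18) and Step 4 finish the proof. ∎

**Corollary 1.** In the setting of Theorem 4, let $x^0=\lambda^0=0$, $\tau_0\in[1,\kappa]$ and $\epsilon\le\kappa^{-3}$. A deterministic algorithm that finds a state with $\rho_{\tau_0}\le\epsilon R$ on all such problems needs, in the worst case, at least

$$\frac{\chi\,\log\kappa\,\log(1/\epsilon)}{720\log\chi}$$

proximal calls, even if it is given $R$.

*Proof.* The value $R\le\sqrt{\tau_0}+\kappa/\sqrt{\tau_0}$ does not depend on $U$. A state with $\rho_{\tau_0}\le\epsilon R$ has $\|r\|,\|d\|\le2\kappa\epsilon$. By (14),

$$\|v-v^*\|\le(2\chi+1)\kappa\epsilon\le\kappa^2\epsilon/6\le\epsilon^{1/3}/6.$$

Now apply Theorem 4. ∎

This is the second lower bound of Section 1.1. Taking $\kappa=\epsilon^{-1/3}$ gives the first, for $\epsilon\le(32\chi^2)^{-3}$. Taking $\kappa=32\chi^2=\mu^{-2}$ gives the third, because a positive definite matrix with condition number at most κ is $\kappa^{-1/2}$-correlated.

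## 6. Applications

**Quadratic problems.** By (15), sensitivity χ means that $\|Hv\|$ and $\|Gv\|$ are at most $\chi\|(H+G)v\|$ for all $v$. In particular, $\chi=1$ whenever $\langle Hv,Gv\rangle\ge0$ for all $v$. This includes all commuting pairs. Theorem 2 extends their $O(\log\kappa\log(1/\epsilon))$ complexity to every pair with bounded χ.

A constant penalty cannot achieve this rate. For $H=G=\operatorname{diag}(1,\kappa)$, iteration (2) multiplies the mode of curvature $s$ by $1-2\gamma\tau s/(\tau+s)^2$. For one of the two modes, this factor is at least $1-4/\sqrt\kappa$.

**One pointwise well-conditioned block.** Let $B=-I$, and let $g$ be twice continuously differentiable, with $\lambda_{\max}(\nabla^2g)\le\kappa_0\lambda_{\min}(\nabla^2g)$ at each point. The size of the Hessian may vary without bound. The inequality survives averaging along a segment, so the Kantorovich inequality gives Assumption 3 with $\mu=2\sqrt{\kappa_0}/(1+\kappa_0)$.

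For arbitrary $h$, we thus have $\chi\le\sqrt{\kappa_0}$, and Algorithm 2 needs $O(\sqrt{\kappa_0}\log(1/\epsilon))$ iterations. An example is $g(v)=\|v\|^4$, for which $\kappa_0=3$.

Summable adaptation can be much slower on this class. Take the scalar problem $h(t)=g(t)=t^4/4$ with $u=v$. Start (2) from a small $v_0>0$ and $\lambda_0=-v_0^3$. The iterates satisfy

$$\tau_k(v_k-u_{k+1})=u_{k+1}^3+v_k^3,\qquad 0<v_k-v_{k+1}\le\gamma_k(v_k-u_{k+1})\le4v_k^3/\tau_k.$$

If $\inf_k\tau_k>0$, as both assumptions of [1] imply, then $v_k$ decays no faster than a multiple of $k^{-1/2}$.

**Consensus problems.** Let $h(u)=\sum_{i=1}^Mh_i(u_i)$, with constraints $u_i=v$ and arbitrary $g$.

**Proposition 1.** If each $\partial h_i$ is μ-correlated, Assumption 1 holds with $\chi=\sqrt M(1+1/\mu)$.

*Proof.* Use Lemma 3, regularizing $\partial\hat h$. This acts block by block, so $\Delta y_i$ and $\Delta\hat\lambda_i$ vanish together. We have $\Delta x=-(\Delta v,\dots,\Delta v)$, $\Delta y_i=\Delta v-\Delta r_i$ and $\langle\Delta x,\Delta\lambda\rangle\ge0$.

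If $\Delta d=0$, these relations give $\mu\sum_i\|\Delta y_i\|\|\Delta\lambda_i\|\le\sum_i\|\Delta r_i\|\|\Delta\lambda_i\|$. Some block therefore has $\mu\|\Delta y_i\|\le\|\Delta r_i\|$. Hence $\|\Delta v\|\le(1+1/\mu)\|\Delta r\|$.

If $\Delta r=0$, they give $\mu\|\Delta v\|\sum_i\|\Delta\hat\lambda_i\|\le\sqrt M\|\Delta v\|\|\Delta d\|$. Hence $\|\Delta\lambda\|\le(1+\sqrt M/\mu)\|\Delta d\|$. This proves (11). ∎

The bound does not depend on the relative curvatures of the nodes, although all nodes share one penalty in each run.

**Separable problems with linear constraints.** Consider $\min\sum_ih_i(u_i)$ subject to $u+Bv=b$, with scalar $u_i$, $g=0$, and $B$ of full column rank. After stacking variables, this form includes linear programming, the elastic net, logistic regression, linear support vector machines and anisotropic total variation. The $v$-step uses one factorization for all penalties.

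For a positive diagonal matrix $D$, let $\Pi_D=B(B^TDB)^{-1}B^TD$. The constant $\bar\chi(B)=\sup_D\|\Pi_D\|$ is finite [25]. It equals the largest value of $\|BB_I^{-1}\|$ over invertible square row submatrices $B_I$ [26].

**Proposition 2.** For arbitrary closed, proper, convex $h_i$, Assumption 1 holds with $\chi=\bar\chi(B)$.

*Proof.* Use Lemma 3, regularizing $\partial\hat h$. Each coordinate becomes a strictly increasing function, so $\Delta\hat\lambda=D\Delta y$ for some positive diagonal $D$. Moreover, $\Delta x\in\operatorname{range}B$ and $B^T\Delta\lambda=0$.

If $\Delta d=0$, then $B^TD(\Delta x+\Delta r)=0$, so $\Delta x=-\Pi_D\Delta r$. If $\Delta r=0$, then $\Delta\lambda+\Delta d=-D\Delta x$, so $\Delta\lambda=-(I-\Pi_D^T)\Delta d$. Every nonzero projection satisfies $\|I-\Pi\|\le\|\Pi\|$, and (11) follows. ∎

For totally unimodular $B$, the entries of $BB_I^{-1}$ lie in $\{0,\pm1\}$, so $\chi\le p$. Convex-cost network flow problems that have a primal–dual solution therefore need $O(p\log^2(\epsilon_0/\epsilon))$ iterations when $\epsilon_0\ge R$. The costs and capacities enter only through $R$.

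## 7. Conclusion

On problems with finite sensitivity, changing the penalty reduces the cost of widely spread curvature to a logarithmic factor. The remaining difficulty is measured by χ, and no deterministic proximal method avoids it. When the correlation test of ARADMM holds on all secants of one block, a spectral rule removes the logarithmic factor as well.

A factor $\log\chi$ separates our general upper and lower bounds. The constants have not been optimized, the subproblems are assumed to be solved exactly, and we have not tested the algorithms numerically. When χ is infinite, we prove only that the residuals of the outputs of Algorithm 1 tend to zero.
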